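# Near-Optimal Approximate Regulation of Unknown Incrementally Stable Plants with Constrained Inputs and Quasi-Periodic Exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output regulation for unknown Lipschitz nonlinear plants that are incrementally exponentially stable on a compact set. The input is confined to a compact set, and the exogenous signal is quasi-periodic with unknown frequencies. The benchmark is the smallest asymptotic error $\varepsilon^\star$ that any input can achieve, even one computed from the plant's equations and the future of the signal. For each tolerance $\varepsilon\ge0$ we construct one regulator that meets the tolerance whenever $\varepsilon^\star\le\varepsilon$. It measures only the magnitude of the error and needs no prior bounds. In particular, one regulator achieves asymptotic regulation whenever some input does. If the constants in the assumptions have a known bound, then for each $\alpha>1$ one regulator achieves an asymptotic error of at most $\alpha\varepsilon^\star$. In general the factor $\alpha=1$ is unattainable, and without a known bound so is every finite factor. No normal form, minimum-phase, non-resonance or immersion condition is required. The regulator uses exact measurements and unbounded memory, and no convergence rate is claimed.

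## I. Introduction

This paper deals with the approximate regulation of nonlinear systems

$$\dot x=f(w,x,u),\qquad y=h(w,x), \tag{1}$$

with state $x$, regulation error $y$, and an input $u$ restricted to a nonempty compact set $\mathrm U\subset\mathbb R^{n_u}$. The exogenous signal $w$ is a solution of an exosystem

$$\dot w=s(w) \tag{2}$$

evolving in a compact invariant set $\mathrm W$. The designer knows $\mathrm U$. The functions $f,h,s$ and the dimensions of $x$ and $w$ are unknown.

In the terminology of Bin, Bernard and Marconi [1], *approximate regulation* asks for $\limsup_{t\to\infty}|y(t)|\le\varepsilon$, where $\varepsilon$ expresses a specification or an optimality criterion. *Asymptotic regulation* is the case $\varepsilon=0$. No regulator can do better than

$$\varepsilon^\star:=\inf_{u}\ \limsup_{t\to\infty}|y(t)|, \tag{3}$$

where the infimum is over all measurable $u:\mathbb R_+\to\mathrm U$. These inputs may depend on the plant and on the whole future of $w$. The number $\varepsilon^\star$ is positive, for instance, when the actuator is too weak for the task. We ask how close to $\varepsilon^\star$ error feedback can get without a model.

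Regulation theory mostly concerns problems in which an error-zeroing input exists, and looks for an internal model that generates it [2]–[4]. Such designs are fragile: there are simple nonlinear systems for which no smooth finite-dimensional regulator is robustly asymptotic [5]. The response in [1] is to identify the internal model online, which bounds the asymptotic error by a multiple of a prediction error. That bound depends on the designer's choice of model set and is not compared with (3). It also requires enough control authority to cancel the exogenous signal.

We show that, for incrementally stable plants and quasi-periodic signals, the prediction error can be replaced by $\varepsilon^\star$ itself. Every feasible specification is met by a regulator that depends only on $\mathrm U$ and on the specification. When a bound on the constants of the problem is known, the multiple of $\varepsilon^\star$ can be any number larger than one, and this is sharp.

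Section II gives the assumptions and reviews earlier work. Section III constructs the regulator and Section IV states the main result. Section V shows that the result is sharp, and Section VI gives an example. The proof is in Section VII.

*Notation.* We let $\mathbb N=\{0,1,\dots\}$ and $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, with the distance $\|\cdot\|$ induced by the maximum norm. Finite products carry the maximum metric. For an integer $p\ge1$, a maximal $1/p$-separated subset of a set $S\subseteq\mathbb T^k$ is called a $1/p$-*net* of $S$. It has at most $p^k$ points, and every point of $S$ is within $1/p$ of it.

If $S$ is a compact metric space of diameter at most one, $S^{\mathbb N}$ is compact for the metric

$$d(\mathbf a,\mathbf b):=\sup_{i\in\mathbb N}\frac{d(a_i,b_i)}{i+1}.$$

We read such sequences backward in time, so that entry $0$ is the most recent. The shift $\sigma$ deletes entry $0$, and $\sigma^i$ is $(i+1)$-Lipschitz. For $b\in S^{\mathbb Z}$ we write $\mathbf b_j:=(b_j,b_{j-1},\dots)$.

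A *minimal set* of a continuous map is a nonempty compact set that is mapped into itself and has no proper subset of this kind. We use three standard facts [23]. Every nonempty compact set mapped into itself contains a minimal set. A minimal set is mapped onto itself. In a minimal set, every orbit enters a given nonempty relatively open subset within a number of steps that depends only on that subset, and for a homeomorphism the same holds for backward orbits.

## II. The Framework

### A. Standing Assumptions

We suppose that the following hold for some constant $L\ge1$.

**A1)** *There is a compact set $\mathrm X$, containing $x(0)$, that is forward invariant for (1) under every solution of (2) in $\mathrm W$ and every measurable input with values in $\mathrm U$. On $\mathrm W\times\mathrm X\times\mathrm U$ the functions $f$ and $h$ are $L$-Lipschitz, and $|x|,|f|,|h|,|s|\le L$.* ◁

**A2)** *Any two solutions of (1) in $\mathrm X$, driven by the same input and the same solution of (2) in $\mathrm W$, satisfy*

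$$|x(t)-x'(t)|\le Le^{-t/L}|x(0)-x'(0)|\qquad\forall t\ge0.\quad ◁$$

**A3)** *There are an integer $k\le L$, a vector $\omega\in\mathbb R^k$ and an $L$-Lipschitz map $\Pi:\mathbb T^k\to\mathrm W$ such that $t\mapsto\Pi(\theta+\omega t)$ solves (2) for each $\theta$, and the actual exogenous signal satisfies*

$$|w(t)-\Pi(\omega t)|\le Le^{-t/L}\qquad\forall t\ge0.\quad ◁$$

A2 is an exponential convergence property of the kind used in [11]. An unstable plant is covered only after an inner loop enforcing A1 and A2 has been closed, and $u$ is then the input of that loop.

A3 holds for linear exosystems, for periodic solutions, for solutions attracted by a hyperbolic limit cycle, and for quasi-periodic motions on smooth invariant tori. The frequencies are arbitrary, with no Diophantine condition.

Nothing else is assumed. The plant may be non-minimum-phase, non-square and non-affine in $u$, with unknown control direction and no relative degree. The set $\mathrm U$ need not be convex, and $w$ need not be detectable from $y$.

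### B. Previous Approaches

The regulator of [1] applies to minimum-phase normal forms. It combines an extended high-gain observer, the internal model of [4] and a discrete-time identifier. Its guarantee has the form

$$\limsup|y|\le\alpha_{\mathbf x}\limsup|\varepsilon_{\rm pred}|, \tag{4}$$

where $\varepsilon_{\rm pred}$ is the prediction error of the identifier's optimal model and $\alpha_{\mathbf x}$ comes from a small-gain analysis. Regulation is asymptotic if the finite-dimensional model set contains an exact model that the identifier selects. Unlike the present paper, [1] allows unstable plants and general exosystems, and its regulator is readily implemented.

Infinite-dimensional linear internal models have been proposed for periodic signals and their sums [6], [7], as a way around the obstruction of [5]. Recent designs treat minimum-phase nonlinear plants [8] and linear plants with unknown harmonic exosystems [9]. For unknown nonlinear plants and almost periodic signals, [10] removes selected frequencies from the error. Input constraints and unreachable references have been studied when a model is available [12], [13]. Extremum seeking needs no model, but it optimizes finitely many constant parameters [14], [15]. To our knowledge, no earlier result relates a model-free regulator to (3) for a general class of nonlinear plants.

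Our identifier builds on known ideas. It searches a countable list, as in universal stabilization [16] and identification by enumeration [17]. It discards candidates contradicted by the data, as in unfalsified control [18] and set-membership identification [19]. It prefers optimistic models, as in [20]; see also [21]. The input-output description is that of fading-memory systems [22].

### C. Contribution of the Paper

Two difficulties prevent these ideas from solving the problem directly. First, any error in the frequencies eventually produces a phase error of order one. Convergence of the estimated model therefore does not give regulation, and the phase has to be recovered again and again although it may be unobservable. Second, the criterion in (3) is not an average. An experiment that produces a large error may be performed only finitely many times.

We resolve the first difficulty with a search over phases that keeps the error small and whose duration has a fixed polynomial dependence on the required accuracy (Lemma 3). This bound turns the property "regulation can be refined further without a large error" into a closed condition on the model, so that finitely many data can falsify it. We resolve the second difficulty by organizing the internal model in nested layers, each of which protects the loop from mistakes in the finer ones.

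## III. The Regulator

The regulator consists of a clock, an internal model unit, an identifier that selects this unit, and a supervisor that runs it.

### A. The Clock and the Data

The clock ticks at integer times $j$. For measurable $a,a':[0,1)\to\mathrm U$, let

$$d(a,a'):=\sup_{t,\varphi}\left|\int_0^t\big(\varphi(\tau,a(\tau))-\varphi(\tau,a'(\tau))\big)\,d\tau\right|, \tag{5}$$

where $t\in[0,1]$ and $\varphi:[0,1]\times\mathrm U\to[-\frac12,\frac12]$ is $1$-Lipschitz. The pairs $(t,\varphi)$ form a compact set, on which the integrals $\int_0^t\varphi(\tau,a(\tau))d\tau$ are bounded and equicontinuous. By the Arzelà–Ascoli theorem, the completion $\mathcal A$ of this pseudometric space is compact. Its diameter is at most one.

We call the elements of $\mathcal A$ *actions*, and nonempty finite sequences of actions *words*. The regulator applies only actions from a fixed countable dense set $\mathcal A_0$ of piecewise constant inputs.

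Let $a_j$ be the action applied on $[j-1,j)$. The only measurement is

$$e_j:=\max_{t\in[j-1,j]}|y(t)|.$$

For $j\le0$ we set $e_j=0$ and let $a_j$ be a fixed element of $\mathcal A_0$.

Given a tolerance $\varepsilon\ge0$, the *excess* of an error $e$ is $c(e):=\min\{1,\max\{0,e-\varepsilon\}\}$. The *record* at tick $j$ is

$$\mathbf r_j:=\big((a_j,c(e_{j-1})),\,(a_{j-1},c(e_{j-2})),\dots\big)\in\mathcal R:=(\mathcal A\times[0,1])^{\mathbb N}. \tag{6}$$

The errors are recorded one tick late. As a result, at tick $j$ the regulator can compute the record $\mathbf r_{j+1}$ that a candidate action would produce before applying that action.

A record is *quiet* if all its excesses are zero. We identify a quiet record with its sequence of actions.

### B. The Model Set

For an integer $K\ge1$, let $\mathcal M_K$ be the set of pairs $m=(\omega,\gamma)$ in which $\omega\in\mathbb T^K$ and

$$\gamma:\mathbb T^K\times\mathcal A^{\mathbb N}\to[0,K]$$

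is $K$-Lipschitz. It is compact for uniform convergence. The *value* of a model is

$$J(m):=\min_{b\in\mathcal A^{\mathbb Z}}\ \sup_{i\in\mathbb Z}\gamma(i\omega,\mathbf b_i). \tag{7}$$

The supremum is jointly lower semicontinuous in $(m,b)$, and $\mathcal A^{\mathbb Z}$ is compact. Hence the minimum exists and $J$ is lower semicontinuous.

The models that are *unfalsified* at tick $j$ form the set

$$\mathcal C_j^K:=\big\{m\in\mathcal M_K:\ |e_i-\gamma(i\omega,\mathbf a_i)|\le K/i,\ \ 1\le i\le j\big\}. \tag{8}$$

These sets are compact and decrease with $j$. The next lemma is proved in Appendix A.

**Lemma 1.** *There is an integer $K(L)$, depending only on $L$, with the following property. Under A1–A3, for every $K\ge K(L)$ there is $m\in\mathcal M_K$ such that $J(m)\le\varepsilon^\star$ and, whatever the input, $m\in\mathcal C_j^K$ for all $j$.* ◁

A *state* of a model is a pair $z=(\theta,\mathbf a)\in\mathbb T^K\times\mathcal A^{\mathbb N}$, and $\theta$ is its *phase*. An action adds $\omega$ to the phase and is prepended to $\mathbf a$. We let $\sigma z:=(\theta-\omega,\sigma\mathbf a)$. The record $R_m(z)$ of a state has as its $i$-th entry the $i$-th action of $\mathbf a$, paired with $c(\gamma(\sigma^{i+1}z))$. Since $(i+2)/(i+1)\le2$,

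$$R_m(\sigma z)=\sigma R_m(z),\qquad d(R_m(z),R_m(z'))\le2K\,d(z,z'). \tag{9}$$

A word of length $n$ takes $z$ through states $z^1,\dots,z^n$. We call $R_m(z^i)$ the record of index $i$ *generated* by the word from $z$.

### C. The Internal Model Unit

The internal model unit is a sequence $(\lambda_0,\lambda_1,\dots)$. Its *root* $\lambda_0=(K,\varepsilon)$ fixes the model set and the tolerance. Fix a countable dense set $\mathcal R_0\subset\mathcal R$. For $\ell\ge1$, the *layer* $\lambda_\ell=(\Phi_\ell,\rho_\ell,n_\ell,v_\ell)$ consists of:

- a nonempty finite set $\Phi_\ell\subset\mathcal R_0$;
- a rational number $\rho_\ell>0$ and an integer $n_\ell\ge1$;
- a table $v_\ell$ that assigns a word over $\mathcal A_0$ to each element of $\Phi_{\ell-1}$.

Here $\Phi_0$ consists of one fixed element of $\mathcal R_0$, and $\rho_0=n_0=1$. There are countably many layers, and we enumerate them once and for all.

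Let $\psi_{-1}:=0$ and $\mathcal D_{-1}:=\mathcal R$. For $\ell\ge0$, define

$$\begin{aligned}
\psi_\ell(\mathbf r)&:=\operatorname{dist}(\mathbf r,\Phi_\ell)/\rho_\ell,\qquad \mathcal D_\ell:=\{\mathbf r:\ \psi_\ell(\mathbf r)\le4\},\\
\mathcal E_\ell&:=\{\mathbf r\text{ quiet}:\ \psi_\ell(\sigma^i\mathbf r)\le1\ \ \forall i\in\mathbb N\},\\
\mathcal Z^m_\ell(\mathbf r)&:=\{z\in\mathbb Z\omega\times\mathcal A^{\mathbb N}:\ d(R_m(z),\mathbf r)<5\rho_\ell\}.
\end{aligned}$$

Thus $\mathcal D_0=\mathcal R$, and $\mathcal E_0$ is the set of all quiet records. Each $\mathcal E_\ell$ is compact and is mapped into itself by $\sigma$.

**Definition 1.** The sequence $(\lambda_0,\dots,\lambda_N)$ satisfies the *layer requirement* relative to $m$ if $m\in\mathcal M_K$, $J(m)\le\varepsilon$, and the following hold for $\ell=1,\dots,N$.

1. **Nesting.** $\mathcal D_\ell\subseteq\mathcal D_{\ell-1}$, $\mathcal E_\ell\ne\emptyset$, and the most recent excess of every record in $\mathcal D_\ell$ is at most $1/\ell$.
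2. **Transfer.** For all $\mathbf r\in\Phi_{\ell-1}$ and $z\in\mathcal Z^m_{\ell-1}(\mathbf r)$, every record generated by $v_\ell(\mathbf r)$ from $z$ satisfies $\psi_{\ell-2}\le3$, and at least one satisfies $\psi_\ell\le3$.
3. **Refinability.** For every $\mathbf r\in\Phi_\ell$ and every integer $p\ge1$, there is a word of length at most $n_\ell\,p^{K+1}$ with this property: from each $z\in\mathcal Z^m_\ell(\mathbf r)$, every generated record satisfies $\psi_{\ell-1}\le2$, and some generated record of index at least $p$ lies within $2K/p$ of $\mathcal E_\ell$. ◁

The transfer item says that the table $v_\ell$ leads from layer $\ell-1$ to layer $\ell$ without leaving layer $\ell-2$. The refinability item ensures that further layers can be added. In both items the word must work for all the phases compatible with the record.

The following two facts are proved in Appendix B and Section VII-B, respectively.

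**Lemma 2.** *The models relative to which a given $(\lambda_0,\dots,\lambda_N)$ satisfies the layer requirement form a compact set.* ◁

**Proposition 1.** *If $(\lambda_0,\dots,\lambda_N)$ satisfies the layer requirement relative to $m$, then so does $(\lambda_0,\dots,\lambda_{N+1})$ for some layer $\lambda_{N+1}$.* ◁

### D. The Identifier

At each tick $j$ the identifier chooses the root by one of two rules.

**R1)** The tolerance $\varepsilon\ge0$ is prescribed, and $K$ is the least positive integer such that $\mathcal C^K_j$ contains a model with $J(m)\le\varepsilon$.

**R2)** The integer $K\ge K(L)$ and a number $\alpha>1$ are prescribed, and $\varepsilon$ is the least element of $\{0\}\cup\{\alpha^i:i\in\mathbb Z\}$ that is not smaller than $\min_{m\in\mathcal C_j^K}J(m)$.

Rule R1 is well defined because $\gamma=0$ is unfalsified at tick $j$ when $K$ is large. Rule R2 is well defined by Lemma 1. The record (6) is always computed with the current tolerance.

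The layers are then chosen recursively. Given $\lambda_0,\dots,\lambda_N$, the identifier takes the first layer $\lambda_{N+1}$ in the enumeration for which $(\lambda_0,\dots,\lambda_{N+1})$ satisfies the layer requirement relative to some $m\in\mathcal C_j^K$. Such a layer exists by Proposition 1.

### E. The Supervisor

The supervisor stores a level $\ell\in\mathbb N$, initially zero, and a buffer of actions, initially empty. To *load* at tick $j$ means the following. If $\mathbf r_j\in\mathcal D_\ell$, the buffer is overwritten with $v_{\ell+1}(\mathbf r)$, where $\mathbf r$ is a point of $\Phi_\ell$ nearest to $\mathbf r_j$. Otherwise the buffer is emptied.

At each tick, using the current layers, the supervisor performs three steps.

**S1)** If $\mathbf r_j\in\mathcal D_{\ell+1}$, increase $\ell$ by one and load.

**S2)** While the buffer is empty, or its first action would give $\mathbf r_{j+1}\notin\mathcal D_{\ell-1}$, replace $\ell$ by $\max\{\ell-1,0\}$ and load.

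**S3)** Remove the first action from the buffer and apply it on $[j,j+1)$.

The loop in S2 terminates because $\mathcal D_0=\mathcal D_{-1}=\mathcal R$. Only finitely many layers are used at each tick.

## IV. Main Result

**Theorem 1.** *Suppose that A1–A3 hold, and consider the regulator of Section III.*

1. *Under rule R1, the regulator depends only on $\mathrm U$ and $\varepsilon$. If $\varepsilon^\star\le\varepsilon$, then*
$$\limsup_{t\to\infty}|y(t)|\le\varepsilon. \tag{10}$$
2. *Under rule R2, the regulator depends only on $\mathrm U$, $K\ge K(L)$ and $\alpha>1$, and*
$$\limsup_{t\to\infty}|y(t)|\le\alpha\,\varepsilon^\star. \tag{11}$$
*After finitely many ticks, its tolerance equals the least element of $\{0\}\cup\{\alpha^i:i\in\mathbb Z\}$ that is not smaller than $\varepsilon^\star$.* ◁

The condition in the first claim is also necessary, by (3). Under A1–A3, therefore, a specification can be met by model-free error feedback if and only if some input meets it. For $\varepsilon=0$, a single regulator drives $y$ to zero in every problem in which open-loop inputs can make the asymptotic error arbitrarily small.

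The second claim is the counterpart of (4), with the optimum of the problem in place of a prediction error. It gives asymptotic regulation when $\varepsilon^\star=0$. When $\varepsilon^\star>0$, the tolerance becomes positive in finite time, and this certifies that asymptotic regulation is infeasible.

**Remark 1.** Regulation persists under every perturbation of $(f,h,s)$ that preserves A1–A3 and feasibility, with $L$ free to change under rule R1. This is consistent with [5], since the regulator is neither smooth nor finite-dimensional. ◁

**Remark 2.** Theorem 1 is a solvability result. The identifier is defined through exact tests on compact sets of functions, and we make no claim about computational cost or the length of the transient. Persistent measurement noise is not covered. ◁

## V. On the Limits of the Result

In this section a *regulator* is any deterministic nonanticipating rule that produces $u$ from continuous measurements of $y$. The next proof adapts a standard argument from global optimization [24].

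**Proposition 2.** *Let $\mathrm U=[-1,1]^2$.*

1. *There is an $L$ such that no regulator achieves (11) with $\alpha=1$ for all problems satisfying A1–A3 with that $L$.*
2. *For no $\alpha\ge1$ does a regulator achieve (11) for all problems satisfying A1–A3 with arbitrary $L$.* ◁

*Proof.* Take $\dot x=-x+u$ on $\mathrm X=[-1,1]^2$, with no exogenous signal and with output

$$h_0(x)=1+2\alpha\max\{0,\tfrac12-|x_1|\}.$$

Then $\varepsilon^\star=1$. If a regulator achieves (11), then $x_1$ has constant sign after some time $T$, because $h_0=1+\alpha$ on the line $x_1=0$.

The set $x([0,T])$ is compact and has zero area. On the other side of that line there is therefore a closed disc, with center $\bar x$ and radius $r\le\frac14$, that lies in $\mathrm X\cap\{|x_1|\ge\frac12\}$ and that the trajectory never meets. For $0<\beta\le1$, define

$$h(x):=h_0(x)-\beta\max\{0,1-|x-\bar x|/r\}.$$

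The same trajectory solves the closed loop with output $h$, so its asymptotic error is at least one. However, the constant input $\bar x$ shows that $\varepsilon^\star\le1-\beta$.

For the first claim take $\alpha=1$ and $\beta=r$. Then $h_0$ and $h$ are $2$-Lipschitz and bounded by $2$. For the second claim take $\beta=1$. □

A3 cannot simply be dropped either, even for a known plant. Let $\chi$ be a smooth bump with support in $[0,\frac18]$ and maximum one. For signs $b_n\in\{-1,1\}$, consider

$$\dot x=-x+u,\qquad y(t)=\sum_{n\ge1}\chi(t-3n)\big(x(t)-b_n/2\big),\qquad \mathrm X=\mathrm U=[-1,1].$$

A suspension of Smale's horseshoe is a smooth exosystem that generates these coefficients for every sequence of signs. An input that knows the signs can bring $x$ to $b_n/2$ before each bump and hold it there, so $\varepsilon^\star=0$.

For a given regulator, $x(3n)$ depends only on $b_1,\dots,b_{n-1}$. Choose the signs recursively so that $b_nx(3n)\le0$. Since $|\dot x|\le2$, we have $|y|\ge\frac14$ at the top of every bump.

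## VI. Example

The example in [1] concerns the tracking of a triangular wave. We consider this reference with an actuator that is too slow to follow it:

$$\dot x=-x+u,\qquad y=x-\varrho(w),\qquad \mathrm X=\mathrm U=[-1,1].$$

Here $w$ is a harmonic oscillator, and $\varrho(w(t))$ is a triangular wave of amplitude $\beta$ and period $4T$, with $\beta\ge2T$. Assumptions A1–A3 hold.

If $|y|\le\varepsilon$ eventually, then $x\le\varepsilon-\beta$ at each late trough and $x\ge\beta-\varepsilon$ at the next crest. Since $x(t+2T)\le1-e^{-2T}(1-x(t))$, this forces $\beta-\varepsilon\le\tanh T$.

Conversely, under $u=\operatorname{sign}\dot\varrho$ the steady state of $x$ oscillates between $-\tanh T$ and $\tanh T$. On each ramp $y$ is monotone, because $|\dot x|\le2\le|\dot\varrho|$. Hence

$$\varepsilon^\star=\beta-\tanh T>0.$$

Just after a trough, the optimal steady state has $y>0$ and $u=+1$. A feedback $u=-\operatorname{sat}(\kappa y)$ pushes the opposite way, whatever the gain $\kappa>0$. Theorem 1 gives an asymptotic error of at most $\alpha(\beta-\tanh T)$ from a bound on $L$ alone.

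## VII. Proof of Theorem 1

We first construct the phase search and use it to prove Proposition 1. We then analyze the identifier and the closed loop.

### A. The Phase Search

**Lemma 3.** *Let $m=(\omega,\gamma)\in\mathcal M_K$, $\varepsilon\ge0$ and $\rho>0$. Let $\Gamma$ be a minimal set of $\sigma$ consisting of quiet records. Then there are $\delta>0$ and an integer $n$ with the following property.*

*For every $\mathbf r\in\Gamma$ and every integer $p\ge1$ there is a word of length at most $np^{K+1}$ such that, from each $z\in\mathbb Z\omega\times\mathcal A^{\mathbb N}$ with $d(R_m(z),\mathbf r)<\delta$,*

- *every generated record lies within $\rho$ of $\Gamma$, and*
- *some generated record of index at least $p$ lies within $2K/p$ of $\Gamma$.* ◁

*Proof.* Let $H$ be the closure of $\mathbb Z\omega$ in $\mathbb T^K$. It is a closed subgroup, so near zero it coincides with a linear subspace. Fix $0<\eta<\min\{\frac14,\rho/(4K)\}$ so small that

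$$H_\eta:=\{\Delta\in H:\|\Delta\|\le\eta\}$$

is a ball in that subspace.

Since $\sigma\Gamma=\Gamma$, the compact set

$$\{(\theta,b)\in H\times\mathcal A^{\mathbb Z}:\ \mathbf b_i\in\Gamma\ \ \forall i\in\mathbb Z\}$$

is nonempty. It is invariant under the homeomorphism $F(\theta,b):=(\theta+\omega,(b_{i+1})_{i\in\mathbb Z})$. Let $\Sigma$ be a minimal set of $F$ contained in it, and let $\pi(\theta,b):=\theta$. Then $\pi(\Sigma)=H$. By minimality of $\Gamma$, every element of $\Gamma$ equals $\mathbf b_0$ for some $(\theta,b)\in\Sigma$.

For $\zeta=(\theta,b)\in\Sigma$ and $\phi\in H$, write $\zeta\oplus\phi$ for the state $(\theta+\phi,\mathbf b_0)$. Define

$$\Omega:=\{\phi\in H:\ \gamma(\zeta\oplus\phi)\le\varepsilon\ \ \forall\zeta\in\Sigma\}.$$

Since $\sigma(\zeta\oplus\phi)=(F^{-1}\zeta)\oplus\phi$, we have

$$R_m(\zeta\oplus\phi)\in\Gamma\qquad\forall\zeta\in\Sigma,\ \phi\in\Omega. \tag{12}$$

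*Step 1: a nearly quiet record locates the phase near $\Omega$.* We claim that there is $\delta\in(0,\eta]$ such that, for all $(\hat\theta,b)\in\Sigma$ and $z=(\theta,\mathbf a)\in H\times\mathcal A^{\mathbb N}$,

$$d(R_m(z),\mathbf b_0)<\delta\quad\Longrightarrow\quad\|\theta-\hat\theta-\phi^\star\|\le\eta\ \text{ for some }\phi^\star\in\Omega. \tag{13}$$

Otherwise, letting $\delta\to0$ and using compactness, we find $\zeta\in\Sigma$ and $\phi\in H\setminus\Omega$ such that $R_m(\zeta\oplus\phi)$ is quiet. Then $\gamma((F^{-i}\zeta)\oplus\phi)\le\varepsilon$ for all $i\ge1$. The backward orbit of $\zeta$ is dense in $\Sigma$, so $\phi\in\Omega$. This is a contradiction.

*Step 2: small jumps within $\Sigma$ can move the phase in every direction of $H$.* Choose a nonempty relatively open set $B\subseteq\Sigma$ on which the sequences $\mathbf b_0$ differ by at most $\eta$. Choose a compact set $B'\subseteq B$ with nonempty interior in $\Sigma$.

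Finitely many iterates of $B'$ cover $\Sigma$, so finitely many translates of the compact set $\pi(B')$ cover $H$. Hence $\pi(B')$ has nonempty interior in $H$. That is, it contains $\{\theta\in H:\|\theta-\theta_1\|<2\kappa\}$ for some $\theta_1\in H$ and $\kappa>0$. The set

$$O:=\{\zeta\in B:\ \|\pi(\zeta)-\theta_1\|<\kappa\}$$

is nonempty and relatively open. Every forward orbit in $\Sigma$ therefore enters $O$ within some fixed number $N_0$ of steps.

If $\zeta\in O$, $\nu\in H$ and $\|\nu\|\le\kappa$, there is $\zeta'\in B'$ with $\pi(\zeta')=\pi(\zeta)-\nu$. We call the replacement of $\zeta$ by $\zeta'$ a *jump by $\nu$*. It changes $\mathbf b_0$ by at most $\eta$.

*Step 3: construction of the word.* We move a reference point $\zeta=(\hat\theta,b)$ in $\Sigma$, starting from a point with $\mathbf b_0=\mathbf r$. A *regular step* appends $b_1$ to the word and replaces $\zeta$ by $F\zeta$. A jump appends nothing. Before each jump we make $\lceil1/\eta\rceil$ regular steps, followed by at most $N_0$ more to reach $O$.

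Let $\Delta$ be the sum of the jumps made so far. We can move $\Delta$ between any two points of $H_\eta$, along the segment joining them, by $\lceil2\eta/\kappa\rceil$ equal jumps. This takes at most

$$n':=\lceil2\eta/\kappa\rceil\big(\lceil1/\eta\rceil+N_0\big)$$

regular steps.

Move $\Delta$ in turn to each point of a $1/p$-net of $H_\eta$, and make $p$ further regular steps after each arrival. The resulting word does not depend on $z$. Its length is at most $p^K(n'+p)\le np^{K+1}$, where $n:=n'+1$.

*Step 4: verification.* Let $z$ be as in the statement. Let $\phi$ be its phase minus the initial phase of the reference point. By (13) there is $\phi^\star\in\Omega$ with $\phi^\star-\phi\in H_\eta$. While the word is applied, the phase of the current state $(\theta,\mathbf a)$ satisfies

$$\theta=\pi(\zeta)+\phi+\Delta.$$

The distance $d(\mathbf a,\mathbf b_0)$ is initially less than $\eta$. It does not increase in a regular step, and it is at most $1/(i+1)$ after $i$ consecutive regular steps. It increases by at most $\eta$ in a jump. Hence it never exceeds $2\eta$.

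Since also $\|\phi+\Delta-\phi^\star\|\le2\eta$, the current state is always within $2\eta$ of $\zeta\oplus\phi^\star$. By (9) and (12), its record is within $4K\eta\le\rho$ of $\Gamma$.

Finally, one point of the net is within $1/p$ of $\phi^\star-\phi$. After the $p$ regular steps made at that point, the state is within $1/p$ of $\zeta\oplus\phi^\star$. Its record is then within $2K/p$ of $\Gamma$ and has index at least $p$. □

### B. Proof of Proposition 1

We first show that the refinability item holds for $\ell=N$. If $N\ge1$, this is part of the hypothesis.

If $N=0$, let $b$ attain the minimum in (7), and let $\{i_1\omega,\dots,i_P\omega\}$ be a $1/p$-net of $\mathbb Z\omega$. Concatenate the blocks

$$\big(b_{i_q+(q-1)p+1},\dots,b_{i_q+qp}\big),\qquad q=1,\dots,P.$$

The resulting word has length at most $p^{K+1}$. Any initial phase in $\mathbb Z\omega$ is within $1/p$ of some $i_q\omega$. After $qp$ steps the state is then within $1/p$ of $((i_q+qp)\omega,\mathbf b_{i_q+qp})$, whose record is quiet because $J(m)\le\varepsilon$. By (9), the generated record is within $2K/p$ of $\mathcal E_0$. The condition on $\psi_{-1}$ is trivial.

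*Choice of the new layer.* Apply Lemma 3, with $\rho=\rho_N$, to each minimal set $\Gamma\subseteq\mathcal E_N$. Denote the resulting constants by $\delta_\Gamma$ and $n_\Gamma$. We may assume that

$$\delta_\Gamma\le\min\{\rho_N,\ 1/(N+1)\}.$$

Let $V_\Gamma$ be the open $\delta_\Gamma/4$-neighborhood of $\Gamma$ in $\mathcal R$.

The orbit closure of every point of $\mathcal E_N$ contains a minimal set. Hence the open sets $\sigma^{-i}V_\Gamma$ cover the nonempty compact set $\mathcal E_N$. So there are minimal sets $\Gamma_1,\dots,\Gamma_Q$ and an integer $I$ such that

$$\mathcal E_N\subseteq\bigcup_{i=0}^{I}\sigma^{-i}V,\qquad V:=\bigcup_{q=1}^QV_{\Gamma_q}. \tag{14}$$

Choose a positive rational $\rho_{N+1}\le\min_q\delta_{\Gamma_q}/10$, and let $n_{N+1}:=\max_qn_{\Gamma_q}$. Choose a finite set $\Phi_{N+1}\subset V\cap\mathcal R_0$ such that $\psi_{N+1}\le1$ on $V$. This is possible because $V$ is open and totally bounded.

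*Nesting and refinability.* Each $\Gamma_q$ is contained in $\mathcal E_{N+1}$, which is therefore nonempty. For every $\mathbf r\in\Phi_{N+1}$ there are $q$ and $\mathbf r'\in\Gamma_q$ such that the ball of radius $5\rho_{N+1}$ around $\mathbf r$ lies in the open ball of radius $\delta_{\Gamma_q}$ around $\mathbf r'$.

Since $\psi_N\le1$ on $\Gamma_q$, every record within $\rho_N$ of $\Gamma_q$ satisfies $\psi_N\le2$. It follows that $\mathcal D_{N+1}\subseteq\mathcal D_N$. Since $\mathbf r'$ is quiet, the most recent excess on $\mathcal D_{N+1}$ is at most $1/(N+1)$. This proves the nesting item. The words that Lemma 3 provides for $\mathbf r'$ prove the refinability item for $\ell=N+1$.

*Transfer.* Take $p>I$ so large that every record within $2K/p$ of $\mathcal E_N$ belongs to the open set on the right of the inclusion in (14). For $\mathbf r\in\Phi_N$, consider the word given by the refinability item with $\ell=N$ and this $p$.

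From any $z\in\mathcal Z^m_N(\mathbf r)$, all the generated records satisfy $\psi_{N-1}\le2$. One of them has index at least $p$ and lies in $\sigma^{-i}V$ for some $i\le I$. By (9), the record generated $i$ steps earlier lies in $V$, so it satisfies $\psi_{N+1}\le1$. Its index is at least one because $p>I$.

Now replace the actions of the word by nearby elements of $\mathcal A_0$. By (9), the generated records change by an arbitrarily small amount, uniformly in $z$. A close enough replacement therefore gives a word $v_{N+1}(\mathbf r)$ that satisfies the transfer item. □

### C. Convergence of the Identifier

Assume that $\varepsilon^\star\le\varepsilon$ under rule R1, or that rule R2 is used. We first show that the root is eventually constant.

Under R1, the integer $K$ is nondecreasing in $j$. By Lemma 1 it is at most $K(L)$.

Under R2, the number $\min_{\mathcal C_j^K}J$ is nondecreasing in $j$, and by Lemma 1 it is at most $\varepsilon^\star$. The tolerance is therefore nondecreasing and at most $\alpha\varepsilon^\star$. Once positive, it can take only finitely many values.

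Suppose now that $\lambda_0,\dots,\lambda_N$ are constant from some tick on. Consider the models in $\mathcal C_j^K$ relative to which this sequence satisfies the layer requirement. By Lemma 2 they form a decreasing sequence of nonempty compact sets. Hence there is a model $m$ such that

$$m\in\bigcap_j\mathcal C_j^K\quad\text{and}\quad(\lambda_0,\dots,\lambda_N)\text{ satisfies the layer requirement relative to }m. \tag{15}$$

Proposition 1 provides a next layer for this $m$, and the identifier never rejects that layer. The position of $\lambda_{N+1}$ in the enumeration is thus bounded. It is also nondecreasing, so it is eventually constant.

By induction, every layer is eventually constant, and for every $N$ some model satisfies (15). This model need not be the one given by Lemma 1.

### D. Asymptotic Behavior

Fix $N\ge3$. Let $m$ satisfy (15) for the final values of $\lambda_0,\dots,\lambda_{N+1}$, and let $z_j:=(j\omega,\mathbf a_j)$.

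By (8), the excesses in $\mathbf r_j$ and $R_m(z_j)$ that refer to a tick $i\ge1$ differ by at most $K/i$. Hence

$$d(\mathbf r_j,R_m(z_j))\to0. \tag{16}$$

The bound obtained in this way does not depend on the most recent action. It therefore also applies to the prospective records tested in S2.

Choose $j_0$ such that, from $j_0$ on, $\lambda_0,\dots,\lambda_{N+1}$ are constant and this bound is smaller than $\min\{\rho_0,\dots,\rho_{N+1}\}$. We then have the following property.

**(P)** *Suppose that, at a tick $j\ge j_0$, the supervisor loads at a level $\ell\le N$ with $\mathbf r_j\in\mathcal D_\ell$. Then it runs the loaded word, without S2 intervening, until S1 raises the level to $\ell+1$ at a later tick.*

To see this, let $\mathbf r\in\Phi_\ell$ be the point used in loading. Since $d(\mathbf r_j,\mathbf r)\le4\rho_\ell$, we have $z_j\in\mathcal Z^m_\ell(\mathbf r)$. By the transfer item, every record of the model along the word satisfies $\psi_{\ell-1}\le3$, and one satisfies $\psi_{\ell+1}\le3$. By the choice of $j_0$, the corresponding measured records lie in $\mathcal D_{\ell-1}$, and one lies in $\mathcal D_{\ell+1}$. So every action passes the test in S2, and S1 acts before S2 can find the buffer empty. This proves (P).

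The buffer present at $j_0$ is finite, so at some later tick the applied action comes from a newly loaded word. If its level is below $N$, repeated use of (P) leads to a loading at level $N$. Thus there is a tick $j_1\ge j_0$ at which one of the following holds:

(a) the applied action comes from a word of level $N$ to which (P) applies;

(b) the action is applied at a level greater than $N$.

We claim that if (a) or (b) holds at a tick $j\ge j_1$, then (a) or (b) holds at tick $j+1$.

In case (a), either the same word continues, or S1 raises the level with $\mathbf r_{j+1}\in\mathcal D_{N+1}\subseteq\mathcal D_N$. In case (b), the test in S2 and the nesting item give $\mathbf r_{j+1}\in\mathcal D_N$. This holds whatever the finer layers are at tick $j$.

So, unless the same word of level $N$ continues, step S2 at tick $j+1$ starts at a level greater than $N$ with $\mathbf r_{j+1}\in\mathcal D_N$. If S2 lowers the level to $N$, it loads there and stops, by (P). This proves the claim.

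Every action from $j_1$ on is therefore applied at a level of at least $N$. By S2 and the nesting item, $\mathbf r_{j+1}\in\mathcal D_{N-1}$ for all $j\ge j_1$, and so

$$e_j\le\varepsilon+\frac1{N-1}\qquad\forall j\ge j_1.$$

Since $N$ is arbitrary, $\limsup_{t\to\infty}|y(t)|\le\varepsilon$, where $\varepsilon$ is the final tolerance. Under R1 this is (10). Under R2 it gives (11), because $\varepsilon\le\alpha\varepsilon^\star$.

Finally, under R2 the bound just proved and (3) give $\varepsilon^\star\le\varepsilon$. Together with $\min_{\mathcal C_j^K}J\le\varepsilon^\star$, this shows that the final tolerance is the one stated in the theorem. □

## VIII. Conclusion

For Lipschitz, incrementally exponentially stable plants driven by quasi-periodic signals, every asymptotic error specification that some admissible input meets is met by a regulator that knows neither the plant nor the exosystem. With a known bound on the constants of the problem, the optimum can be approached within any factor larger than one. In general neither the factor nor the bound can be removed. Open questions include efficient implementations for structured plants, the effect of persistent noise, and the largest class of exosystems for which the conclusions remain true.

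## Appendix

### A. Proof of Lemma 1

We denote by $C$ constants that depend only on $L$. Let $(w,x,u)$ and $(w',x',u')$ be solutions of (1), (2) in $\mathrm W\times\mathrm X\times\mathrm U$, with actions $a_i$ and $a_i'$. Set

$$\nu_i:=d(a_i,a'_i)+\max_{[i-1,i]}|w-w'|.$$

For each unit vector $\xi$, the function $(t,v)\mapsto\xi^\top f(w(t),x(t),v)$ is bounded by $C$ and is $C$-Lipschitz. Hence (5) and Grönwall's inequality show that, if $x(i-1)=x'(i-1)$, then $|x-x'|\le C\nu_i$ on $[i-1,i]$.

For $0\le i\le j$, let $x^i$ coincide with $x'$ up to time $i$ and be driven by $(w,u)$ afterwards. The solutions $x^i$ and $x^{i-1}$ differ by at most $C\nu_i$ on $[i-1,i]$, and from time $i$ on they are driven by the same signals. Moreover, $x^0$ differs from $x$ only through its initial condition, and $x^j=x'$ on $[0,j]$. Applying A2 and summing over $i$ gives

$$\max_{[j-1,j]}|y-y'|\le Ce^{-j/L}+C\sum_{i=1}^je^{-(j-i)/L}\nu_i. \tag{17}$$

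Let $\theta\in\mathbb T^k$, and let $\mathbf a$ be a sequence of measurable inputs. Drive (1) by $w(t)=\Pi(\theta+\omega t)$, applying the $i$-th entry of $\mathbf a$ on $[-i-1,-i)$ and starting at time $-n$ anywhere in $\mathrm X$. By (17), $\max_{[-1,0]}|y|$ has a limit $\gamma(\theta,\mathbf a)\in[0,L]$ as $n\to\infty$, and this limit does not depend on the initial states.

Since $\sum_i(i+1)e^{-i/L}<\infty$, estimate (17) also shows that $\gamma$ is $C$-Lipschitz. It therefore extends to $\mathbb T^k\times\mathcal A^{\mathbb N}$. By A3 and (17), every input satisfies

$$|e_j-\gamma(j\omega,\mathbf a_j)|\le C(1+j)e^{-j/L}\le C/j. \tag{18}$$

Take an integer $K(L)$ larger than $L$ and than these constants. For $K\ge K(L)$, add $K-k$ dummy phases of frequency zero and reduce $\omega$ modulo one. This gives a model $m\in\mathcal M_K$ that is never falsified.

It remains to bound $J(m)$. Take any measurable input, with actions $a_j$. Choose $j_n\to\infty$ such that $j_n\omega\to0$ in $\mathbb T^K$ and the shifted sequences $(a_{i+j_n})_{i\in\mathbb Z}$ converge to some $b\in\mathcal A^{\mathbb Z}$. By (18), for every $i\in\mathbb Z$,

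$$\gamma(i\omega,\mathbf b_i)=\lim_{n\to\infty}e_{i+j_n}\le\limsup_{t\to\infty}|y(t)|.$$

Taking the infimum over the inputs gives $J(m)\le\varepsilon^\star$. □

### B. Proof of Lemma 2

Since $\mathcal M_K$ is compact, it suffices to prove that the set is closed. Let $m_n=(\omega_n,\gamma_n)$ belong to it and converge to $m=(\omega,\gamma)$. Then $J(m)\le\varepsilon$ by lower semicontinuity. The nesting item does not involve the model.

The records generated by a word of fixed length depend continuously on the model, the initial state and the word. Moreover, if $z=(i\omega,\mathbf a)\in\mathcal Z^m_\ell(\mathbf r)$, then

$$z_n:=(i\omega_n,\mathbf a)\in\mathcal Z^{m_n}_\ell(\mathbf r)$$

for all large $n$, because the inequality defining these sets is strict. Passing to the limit along $z_n$ proves the transfer item for $m$.

For the refinability item, fix $\ell$, $\mathbf r$ and $p$. The words provided for the models $m_n$ have length at most $n_\ell\,p^{K+1}$. Along a subsequence they therefore have a common length and converge to a word, which does not depend on $z$. Passing to the limit along $z_n$ shows that this word has the required property for $m$. □

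## References

[1] M. Bin, P. Bernard and L. Marconi, "Approximate nonlinear regulation via identification-based adaptive internal models," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:1907.05050.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[4] L. Marconi, L. Praly and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[5] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] D. Astolfi, L. Praly and L. Marconi, "Francis-Wonham nonlinear viewpoint in output regulation of minimum phase systems," *IFAC NOLCOS*, 2019.

[7] "Infinite-dimensional internal models for nonlinear robust output regulation," HAL archive, hal-04007322.

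[8] S. Wang, M. Guay and R. D. Braatz, "Nonadaptive learning in robust nonlinear output regulation," arXiv:2608.17262, 2026.

[9] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[10] Y. Li, W. Liu, G. Wang and L. Xie, "Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals," arXiv:2606.12955, 2026.

[11] A. Pavlov, N. van de Wouw and H. Nijmeijer, *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.

[12] A. Saberi, A. A. Stoorvogel and P. Sannuti, *Control of Linear Systems with Regulation and Input Constraints*. Springer, 2000.

[13] J. Köhler, M. A. Müller and F. Allgöwer, "Nonlinear reference tracking: An economic model predictive control perspective," *IEEE Trans. Autom. Control*, vol. 64, 2019.

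[14] M. Haring, N. van de Wouw and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, vol. 49, 2013.

[15] S. Z. Khong, D. Nešić, Y. Tan and C. Manzie, "Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems," *Automatica*, vol. 49, 2013.

[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[17] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, 1967.

[18] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[20] P. Sunehag and M. Hutter, "Optimistic agents are asymptotically optimal," *Australasian Joint Conf. on Artificial Intelligence*, 2012.

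[21] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[22] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[23] J. Auslander, *Minimal Flows and Their Extensions*. North-Holland, 1988.

[24] C. P. Stephens and W. Baritompa, "Global optimization requires global information," *J. Optim. Theory Appl.*, vol. 96, 1998.
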